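\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\hT}{\hat{\Theta}_n}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\pmax}{\phi_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Finite Sample Guarantee for\\
Learning Truncated Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
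\maketitle

\begin{abstract}
Shah, Shah, and Wornell proved that the $k$ natural parameters of a bounded
minimal exponential family can be recovered to $\ell_2$ error $\alpha$ with
$\mathrm{poly}(k/\alpha)$ samples and computations, by minimizing a convex loss
that involves no partition function. We give a short, self-contained proof of
their theorem for the same estimator and algorithm. The statistical argument
consists of a Taylor expansion in one variable, a comparison of two volumes, and
one use of Markov's inequality. It needs neither restricted strong convexity nor
concentration of the gradient. It also lowers the sample requirement of the
theorem from order $k^2/\alpha^4$ to order $k/\alpha^2$, up to logarithms.
\end{abstract}

\section{Introduction}

This paper concerns parameter estimation in an exponential family on a bounded
set $\cX\subset\R^p$. The densities in such a family have the form
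\begin{equation}\label{eq:family}
f(x;\Theta)\propto\exp\big(\ip{\Theta}{\Phi(x)}\big),\qquad x\in\cX,
\end{equation}
where the natural parameter $\Theta$ and the natural statistic $\Phi(x)$ lie in
$\R^{k_1\times k_2\times k_3}$. One knows $\cX$ and $\Phi$, observes independent
samples from $f(\cdot;\Ts)$, and wants to estimate $\Ts$.

The normalizing constant in \eqref{eq:family} makes the likelihood hard to
evaluate. Shah, Shah, and Wornell \cite{SSW21} avoid it by centering $\Phi$ under
the uniform distribution and minimizing the sample mean of the reciprocal of the
unnormalized density. Their main result \cite[Theorem 4.3]{SSW21} says that an
$\epsilon$-optimal solution found by projected gradient descent, with $\epsilon$
of order $\alpha^2\lmin$, is within $\alpha$ of $\Ts$ with probability at least
$1-\delta$, where
\begin{equation}\label{eq:original}
n=O\Big(\frac{k_1^2k_2^2}{\alpha^4\lmin^2}\log\frac{k_1k_2}{\delta}\Big)
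\quad\text{and}\quad
O\Big(\frac{k_1k_2}{\alpha^2}\max\big(k_1k_2n,\,c(\Lambda)\big)\Big)
\end{equation}
are a sufficient sample size and the computational cost. Here $\lmin$ is the least
eigenvalue of the second moment matrix of the centered statistic, and
$c(\Lambda)$ is the cost of projecting onto the constraint set $\Lambda$. The
boundedness constants and $k_3$ are treated as $O(1)$, and the dependence of the
number of iterations on $\lmin$ is not displayed.

\subsection{Contributions}

\noindent{\bf 1.\ A simpler proof.}
The proof in \cite{SSW21} expands the empirical loss around $\Ts$ and controls the
linear and quadratic terms by separate concentration arguments. We exponentiate
the loss of one sample before expanding it, and take expectations at once. The
linear term then vanishes exactly, and the quadratic term is the population
quantity that $\lmin$ bounds (Lemma~\ref{lem:one}). Averaging over $\Lambda$ turns
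this into a statement about all parameters simultaneously
(Proposition~\ref{prop:all}). The whole statistical argument is in
Appendix~\ref{app:main}.

\medskip
\noindent{\bf 2.\ A stronger conclusion.}
Theorem~\ref{thm:main} contains both bounds in \eqref{eq:original}. Its sample
size is linear in the number of parameters and does not depend on the entrywise
bound on the statistic.

\subsection{Related Works}

We first review analyses of this loss, and then the sources of the ideas used here.

\medskip
\noindent{\bf Analyses of the loss.}
The loss grew out of the interaction screening objective of Vuffray et al.\
\cite{VMLC16}. Shah et al.\ \cite{SSW23} relate it to the surrogate likelihood of
Jeon and Lin \cite{JL06}, and improve \eqref{eq:original} to
$\mathrm{poly}(k_1k_2)/\alpha^2$ samples for the exact minimizer. Ryu et al.\
\cite{RSW25} adapt that analysis to noise-contrastive estimators. These finite
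sample analyses belong to the restricted strong convexity framework of Negahban
et al.\ \cite{NRWY12}. Sood and Shah \cite{SS26} treat a related loss for mixtures
by a covering argument. From \cite{SSW21} we keep the two elementary facts
\eqref{eq:bounded} and \eqref{eq:zero}, which are rederived below.

\medskip
\noindent{\bf Learning with exp-concave losses.}
The closest general results concern empirical risk minimization with bounded
exp-concave losses in dimension $K$. Mehta \cite[Theorem 1]{Mehta17} obtains excess
risk $O((K\log n+\log(1/\delta))/n)$ from a net and the central condition of van
Erven et al.\ \cite{vE15}. Puchkin and Zhivotovskiy \cite{PZ23} remove the factor
$\log n$, for a class that includes the present loss, using symmetrization,
peeling, chaining, and Talagrand's inequality. Together with quadratic growth of
the population loss, these results already give sample sizes of order $K/\alpha^2$,
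up to logarithms, for the exact minimizer. We therefore do not claim that rate as
new. Lemma~\ref{lem:one} is a form of the central condition with a quadratic margin.

\medskip
\noindent{\bf Averaging and volume arguments.}
Normalizing an exponentiated loss by its mean and averaging over a prior is the
PAC-Bayesian device of Zhang \cite{Zhang06}. Gr\"unwald and Mehta \cite{GM19}
analyze empirical risk minimization through the supremum of the same normalized
quantity. Bounding a maximum by an average, using a shrunken copy of a convex set,
comes from Blum and Kalai \cite{BK99} and Hazan et al.\ \cite{HAK07}. Our
contribution is to combine these ideas into a direct proof of the parameter bound,
with no intermediate bound on the excess risk or its variance. No result of these
papers is used as a black box.

\subsection{Useful notations and outline}

\noindent{\bf Notations.}
Put $K=k_1k_2k_3$. Tensors are identified with vectors in $\R^K$, with the
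Euclidean inner product $\ip{\cdot}{\cdot}$, the Euclidean norm $\|\cdot\|$ (written
$\|\cdot\|_{\mathrm T}$ in \cite{SSW21}), and Lebesgue measure $\vol$. The $i$th
slice of $\Theta$ is $\Theta^{(i)}\in\R^{k_1\times k_2}$. We write $\cU$ for the
uniform distribution on $\cX$, $\E_{\cU}$ for expectation under $\cU$, and $\E$ for
expectation under the true distribution.

\medskip
\noindent{\bf Outline.}
Sections~\ref{sec:problem} and~\ref{sec:alg} recall the model and the algorithm.
Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} collects
remarks. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

The setting and all assumptions are those of \cite{SSW21}.

\medskip
\noindent{\bf Natural parameter.}
Fix norms $\cR_1,\dots,\cR_{k_3}$ on $\R^{k_1\times k_2}$ and radii $r_i>0$. (A slice
of radius zero is known and can be deleted.)

\begin{assumption}\label{as:param}
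$\Ts$ belongs to $\Lambda=\{\Theta:\cR_i(\Theta^{(i)})\le r_i\text{ for all }i\}$.
\end{assumption}

The set $\Lambda$ is convex and compact, and it has positive volume.

\medskip
\noindent{\bf Natural statistic.}
Let $\varphi=\Phi-\E_{\cU}[\Phi]$ be the centered statistic, and let $\cR_i^*$ be
the norm dual to $\cR_i$.

\begin{assumption}\label{as:dual}
$\cR_i^*(\varphi^{(i)}(x))\le d_i$ for all $i$ and all $x\in\cX$.
\end{assumption}

\begin{assumption}\label{as:max}
For all $x\in\cX$, every entry of $\varphi(x)$ has absolute value at most $\pmax$.
\end{assumption}

\begin{assumption}\label{as:eig}
The least eigenvalue $\lmin$ of $\E[\varphi\varphi^{T}]$ is positive.
\end{assumption}

Put $M=\sum_i r_id_i$. The definition of the dual norm, applied to each slice, gives
\begin{equation}\label{eq:bounded}
|\ip{\Theta}{\varphi(x)}|\le M\qquad\text{for all }\Theta\in\Lambda,\ x\in\cX.
\end{equation}

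\noindent{\bf The exponential family.}
Let $Z(\Theta)=\E_{\cU}[e^{\ip{\Theta}{\varphi}}]$. The distribution
\eqref{eq:family} has density $e^{\ip{\Theta}{\varphi}}/Z(\Theta)$ with respect to
$\cU$. Hence
\begin{equation}\label{eq:zero}
\E\big[e^{-\ip{\Ts}{\varphi}}\varphi\big]=\E_{\cU}[\varphi]/Z(\Ts)=0.
\end{equation}

\noindent{\bf Goal.}
From independent samples $x^{(1)},\dots,x^{(n)}$ of $f(\cdot;\Ts)$, efficiently find
a point within distance $\alpha$ of $\Ts$.

\section{Algorithm}\label{sec:alg}

\noindent{\bf The loss function and the estimator.}
The estimator $\hT$ of \cite{SSW21} is a minimizer over $\Lambda$ of
\[
\cL_n(\Theta)=\frac1n\sum_{t=1}^n\exp\big(-\ip{\Theta}{\varphi(x^{(t)})}\big).
\]
A point $\Theta\in\Lambda$ is \emph{$\epsilon$-optimal} if
$\cL_n(\Theta)\le\cL_n(\hT)+\epsilon$. Their algorithm is projected gradient descent,
\begin{equation}\label{eq:pgd}
\Theta_{(0)}=0,\qquad
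\Theta_{(j+1)}=\Pi_\Lambda\big(\Theta_{(j)}-\beta^{-1}\nabla\cL_n(\Theta_{(j)})\big),
\qquad \beta=K\pmax^2e^{M},
\end{equation}
where $\Pi_\Lambda$ is the Euclidean projection. As in \cite{SSW21}, the values
$\varphi(x^{(t)})$ are taken as given, so one step costs $O(\max(Kn,c(\Lambda)))$.

\begin{restatable}{lemma}{lemGD}\label{lem:gd}
Under Assumptions~\ref{as:param}--\ref{as:max}, $\Theta_{(\tau)}$ is
$\epsilon$-optimal for every positive integer $\tau\ge\beta\|\hT\|^2/(2\epsilon)$.
\end{restatable}

This is the standard rate for projected gradient descent \cite{BT09}. To keep the
paper self-contained, Appendix~\ref{app:gd} gives the usual proof.

\section{Analysis and Main results}\label{sec:main}

We state an inequality for one sample, extend it to $n$ samples and all of
$\Lambda$, and read off the theorem.

\medskip
\noindent{\bf 1.\ One sample.}
Define
\[
\gamma=\frac{e^{-M}}4,\qquad h(z)=\exp(-\gamma e^{-z}),\qquad
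\rho_\Theta(x)=\frac{h(\ip{\Theta}{\varphi(x)})}{h(\ip{\Ts}{\varphi(x)})}.
\]
Thus $\log\rho_\Theta(x)$ is $-\gamma$ times the difference between the losses of
$\Theta$ and $\Ts$ at $x$.

\begin{restatable}{lemma}{lemOne}\label{lem:one}
Under Assumptions~\ref{as:param} and~\ref{as:dual}, every $\Theta\in\Lambda$ satisfies
\[
0<\E[\rho_\Theta]\le1-\gamma^2\,\E\big[\ip{\Theta-\Ts}{\varphi}^2\big].
\]
\end{restatable}

The proof is in Appendix~\ref{app:one}. It uses two facts: (a) $h$ is strongly
concave on $[-M,M]$, and (b) the linear term of its expansion has mean zero by
\eqref{eq:zero}.

\medskip
\noindent{\bf 2.\ All parameters at once.}

\begin{restatable}{proposition}{propAll}\label{prop:all}
Let Assumptions~\ref{as:param} and~\ref{as:dual} hold, and fix $s\in(0,1]$ and
$\delta\in(0,1)$. With probability at least $1-\delta$, all $\Theta\in\Lambda$ satisfy
\[
\gamma^2\,\E\big[\ip{\Theta-\Ts}{\varphi}^2\big]
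\le\gamma\big(\cL_n(\Theta)-\cL_n(\Ts)\big)+Ms+\frac{K\log(1/s)+\log(1/\delta)}{n}.
\]
\end{restatable}

The proof is in Appendix~\ref{app:all}. We multiply $\rho_\Theta/\E[\rho_\Theta]$ over
the samples. Then (a) the average of this product over $\Lambda$ has mean one, and
(b) a large value at any one point forces a large average.

\medskip
\noindent{\bf 3.\ Finite sample guarantees.}

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Let Assumptions~\ref{as:param}, \ref{as:dual}, and~\ref{as:eig} hold. For $\alpha>0$
and $\delta\in(0,1)$, put
\[
\epsilon=\frac{\alpha^2\lmin}{8e^{M}},\qquad N=\frac{64e^{2M}}{\alpha^2\lmin}.
\]
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, every $\epsilon$-optimal
$\Theta\in\Lambda$ satisfies $\|\Theta-\Ts\|\le\alpha$, provided that
\[
n\ge N\Big(K\log(1+MN)+\log\frac1\delta\Big)
\qquad\text{or}\qquad
n\ge N^2\Big(MK+\log\frac1\delta\Big).
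\]
\item[(ii)] Let Assumption~\ref{as:max} also hold, and put
$D=\max_{\Theta\in\Lambda}\|\Theta\|$. Then $D^2\le M^2/\lmin$, and the iterates
\eqref{eq:pgd} are $\epsilon$-optimal from step
\[
\tau=\Big\lceil\frac{4e^{2M}\pmax^2D^2K}{\alpha^2\lmin}\Big\rceil
\]
onward. Reaching this step costs $O(\tau\max(Kn,c(\Lambda)))$.
\end{enumerate}
\end{restatable}

The proof, in Appendix~\ref{app:thm}, substitutes these values into
Proposition~\ref{prop:all} and Lemma~\ref{lem:gd}.

To recover \cite[Theorem 4.3]{SSW21}, treat $k_3$, $M$, and $\pmax$ as constants.
The second condition in (i) asks for
\[
O\Big(\frac{k_1k_2+\log(1/\delta)}{\alpha^4\lmin^2}\Big)
\]
samples, which is within the first bound in \eqref{eq:original}.\footnote{The
logarithm in \eqref{eq:original} abbreviates terms that are at least
$\log(4K/\delta)$ in the proof in \cite{SSW21}. The distinction matters only when
$k_1k_2=1$ and $\delta$ is near $1$.} The tolerance used in \cite{SSW21} is
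$\epsilon/(1+M)$, so every solution admitted there is admitted here. With $\lmin$
suppressed as in \eqref{eq:original}, part (ii) gives $\tau=O(k_1k_2/\alpha^2)$ for
arbitrary norms $\cR_i$, and hence the second bound. Apart from $\delta$, $\lmin$,
and $c(\Lambda)$, both bounds are polynomial in $k_1k_2/\alpha$.

\medskip
\noindent{\bf 4.\ Comparison with the original proof.}
The statistical argument in \cite[Appendices E--G and J]{SSW21} uses
(a) Hoeffding's inequality and a union bound over the $K^2$ empirical correlations,
(b) a perturbation argument that turns these estimates into restricted strong
convexity, (c) Hoeffding's inequality and a union bound over the $K$ entries of the
gradient, and (d) a comparison of each dual norm with the maximum norm.
The present argument uses none of these, and it never differentiates $\cL_n$. It
also needs none of the nets, variance bounds, or empirical process tools of the
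general theory. Its only probabilistic estimate is that a positive random variable
of mean one exceeds $1/\delta$ with probability at most $\delta$. The optimization
part is the same standard argument in both papers.

\section{Conclusion, Remarks, Limitations, Future Work}\label{sec:conc}

\noindent{\bf Conclusion.}
The finite sample guarantee of \cite{SSW21} follows from the strong concavity of one
scalar function and the scaling of volume. Appendix~\ref{app:other} adds short
proofs of the other two theorems of that paper.

\medskip
\noindent{\bf Number of iterations.}
The count in Lemma~\ref{lem:gd} is at most that in \cite[Lemma 3.1]{SSW21}. Both
contain the factor $\|\hT\|^2$, which does not appear in the final count in
\cite[Appendix G]{SSW21}. The bound $D^2\le M^2/\lmin$ shows that, for fixed $\lmin$,
this factor does not grow with the dimension. For the sparse, low-rank, and
sparse-plus-low-rank constraints of \cite{SSW21}, each $\cR_i$ dominates the
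Frobenius norm. Then $D^2\le\sum_ir_i^2$ and $\tau=O(k_1k_2/(\alpha^2\lmin))$, as in
the corollaries of that paper.

\medskip
\noindent{\bf Assumption~\ref{as:eig}.}
Proposition~\ref{prop:all} does not need this assumption. For example, if $k_3=2$
and the two slices share one statistic, then $\lmin=0$. The proposition still
controls the error in $\Theta^{(1)}+\Theta^{(2)}$ whenever the shared statistic has
a nonsingular second moment matrix.

\medskip
\noindent{\bf Limitations and future work.}
Our constants are exponential in $M$, as are those of \cite{SSW21}. The first
condition in Theorem~\ref{thm:main}(i) has a factor logarithmic in $1/\alpha$, which
the bounds of \cite{SSW23,PZ23} avoid. We do not know whether it can be removed
without lengthening the proof.

\appendix
\section*{Appendix}

\textbf{Organization.}
Appendix~\ref{app:gd} treats the optimization, and Appendix~\ref{app:main} proves the
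main theorem. Appendix~\ref{app:other}, which the main theorem does not use, covers
the remaining theorems of \cite{SSW21}.

\section{Proof of Lemma~\ref{lem:gd}}\label{app:gd}

\lemGD*
\begin{proof}
By \eqref{eq:bounded} and $\|\varphi\|^2\le K\pmax^2$, the Hessian
$e^{-\ip{\Theta}{\varphi}}\varphi\varphi^T$ of the loss of each sample has eigenvalues
in $[0,\beta]$ for $\Theta\in\Lambda$. The same then holds for $\nabla^2\cL_n$. Let
$X$ and $X'$ be consecutive iterates, let $G=\nabla\cL_n(X)$, and let $Y\in\Lambda$.
Then
\begin{align*}
\cL_n(X')-\cL_n(Y)
&\stackrel{(a)}{\le}\ip{G}{X'-Y}+\tfrac\beta2\|X'-X\|^2\\
&\stackrel{(b)}{\le}\beta\ip{X-X'}{X'-Y}+\tfrac\beta2\|X'-X\|^2
=\tfrac\beta2\big(\|X-Y\|^2-\|X'-Y\|^2\big),
\end{align*}
where $(a)$ expands both values around $X$ and uses the two bounds on the Hessian,
and $(b)$ is the projection inequality $\ip{X-G/\beta-X'}{Y-X'}\le0$. The choice
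$Y=X$ shows that the loss never increases. The choice $Y=\hT$, summed over the first
$\tau$ steps, then gives
$\tau\big(\cL_n(\Theta_{(\tau)})-\cL_n(\hT)\big)\le\frac\beta2\|\hT\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

\lemOne*
\begin{proof}
For $|z|\le M$, the number $u=\gamma e^{-z}$ lies in $[4\gamma^2,\frac14]$, so
$(1-u)e^{-u}\ge(1-u)^2\ge\frac12$. Since $h(z)=e^{-u}$,
\begin{equation}\label{eq:h}
0<(\log h)'(z)=u\le\tfrac14,\qquad h''(z)=-u(1-u)e^{-u}\le-2\gamma^2 .
\end{equation}
Put $a=\ip{\Theta}{\varphi(x)}$ and $b=\ip{\Ts}{\varphi(x)}$. Both lie in $[-M,M]$ by
\eqref{eq:bounded}. Expanding $h$ around $b$ and dividing by $h(b)\in(0,1)$ gives
\[
0<\rho_\Theta(x)=\frac{h(a)}{h(b)}\le1+\gamma e^{-b}(a-b)-\gamma^2(a-b)^2 .
\]
Now take expectations. The middle term has mean zero by \eqref{eq:zero}.
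\end{proof}

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}

\propAll*
\begin{proof}
Define
\[
W(\Theta)=\prod_{t=1}^n\frac{\rho_\Theta(x^{(t)})}{\E[\rho_\Theta]},\qquad
\overline W=\frac1{\vol(\Lambda)}\int_\Lambda W(\Theta)\,d\Theta .
\]
Independence and Fubini's theorem give $\E[\overline W]=1$. By Markov's inequality,
$\overline W\le1/\delta$ with probability at least $1-\delta$. Assume that this event
occurs, and take any $\Theta\in\Lambda$.

The set $(1-s)\Theta+s\Lambda$ lies in $\Lambda$ and has volume $s^K\vol(\Lambda)$.
For $\Theta'$ in this set, \eqref{eq:bounded} gives
$|\ip{\Theta'-\Theta}{\varphi}|\le2Ms$, so
$e^{-Ms/2}\le\rho_{\Theta'}/\rho_\Theta\le e^{Ms/2}$ on $\cX$ by \eqref{eq:h}. Using
the lower bound in the numerators of $W$ and the upper bound in the denominators, we
get $W(\Theta')\ge e^{-nMs}W(\Theta)$. Integrating over this set yields
\[
1/\delta\ \ge\ \overline W\ \ge\ s^Ke^{-nMs}\,W(\Theta).
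\]
Taking logarithms and dividing by $n$,
\[
Ms+\frac{K\log(1/s)+\log(1/\delta)}n\ \ge\ \frac{\log W(\Theta)}n
=-\gamma\big(\cL_n(\Theta)-\cL_n(\Ts)\big)-\log\E[\rho_\Theta].
\]
Finally,
$-\log\E[\rho_\Theta]\ge1-\E[\rho_\Theta]\ge\gamma^2\E[\ip{\Theta-\Ts}{\varphi}^2]$
by Lemma~\ref{lem:one}.
\end{proof}

\subsection{Completing the proof}\label{app:thm}

\thmMain*
\begin{proof}
(i) The constants satisfy $\gamma\epsilon=2/N$ and $\gamma^2\lmin\alpha^2=4/N$.
Suppose the first condition on $n$ holds, and apply Proposition~\ref{prop:all} with
$s=1/(1+MN)$. Since $\Ts\in\Lambda$, every $\epsilon$-optimal $\Theta$ has
$\cL_n(\Theta)-\cL_n(\Ts)\le\epsilon$. Therefore
\[
\gamma^2\lmin\|\Theta-\Ts\|^2\le\gamma^2\,\E\big[\ip{\Theta-\Ts}{\varphi}^2\big]
\le\frac2N+\frac1N+\frac1N=\gamma^2\lmin\alpha^2 .
\]
If $N\ge1$, the second condition implies the first, because $\log(1+MN)\le MN$. If
$N<1$, no samples are needed: Lemma~\ref{lem:one} gives
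$\gamma^2\lmin\|\Theta-\Ts\|^2<1<4/N$ for every $\Theta\in\Lambda$.

(ii) For $\Theta\in\Lambda$, \eqref{eq:bounded} gives
$\lmin\|\Theta\|^2\le\E[\ip{\Theta}{\varphi}^2]\le M^2$. The stated $\tau$ equals
$\lceil\beta D^2/(2\epsilon)\rceil$, so Lemma~\ref{lem:gd} applies. Each step
consists of one gradient evaluation, of cost $O(Kn)$, and one projection.
\end{proof}

\section{The population loss, consistency, and normality}\label{app:other}

The family is \emph{minimal} if no nonzero $V$ makes $\ip{V}{\Phi}$ constant, where
functions that agree $\cU$-almost everywhere are identified. Being constant is
equivalent to $\ip{V}{\varphi}=0$. Since the true density is positive, minimality is
equivalent to Assumption~\ref{as:eig}. Put
\[
\cL(\Theta)=\E[e^{-\ip{\Theta}{\varphi}}],\qquad w=e^{-\ip{\Ts}{\varphi}},\qquad
A=\E[w^2\varphi\varphi^T],\qquad B=\E[w\varphi\varphi^T].
\]
By \eqref{eq:zero}, $A$ is the covariance of $w\varphi$, and $B$ is the
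cross-covariance of $\varphi$ and $w\varphi$. The following statement contains
Theorems 4.1 and 4.2 of \cite{SSW21}.

\begin{proposition}
Suppose the family is minimal and Assumptions~\ref{as:param}--\ref{as:max} hold.
\begin{enumerate}
\item[(i)] $\Ts$ is the unique minimizer of both $\cL(\Theta)$ and
$\mathrm{KL}\big(\cU\,\|\,f(\cdot;\Ts-\Theta)\big)$.
\item[(ii)] $\hT\to\Ts$ in probability. If $\Ts$ is interior to $\Lambda$, then
$\sqrt n(\hT-\Ts)$ converges in distribution to $\mathcal N(0,B^{-1}AB^{-1})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $\cL(\Theta)=Z(\Ts-\Theta)/Z(\Ts)$. Since $\E_{\cU}[\varphi]=0$, the
divergence equals $\log Z(\Ts-\Theta)$. It is nonnegative, and by minimality it
vanishes exactly at $\Theta=\Ts$.

(ii) Consistency follows from Theorem~\ref{thm:main}(i). Normality follows by the
classical argument for $M$-estimators. If $\Ts$ is interior, then
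$\nabla\cL_n(\hT)=0$ with probability tending to one. On that event,
$B_n(\hT-\Ts)=-\nabla\cL_n(\Ts)$, where $B_n$ is the average of $\nabla^2\cL_n$ over
the segment from $\Ts$ to $\hT$. The third partial derivatives of $\cL_n$ are bounded
by $e^M\pmax^3$ on $\Lambda$, so consistency and the law of large numbers give
$B_n\to B$ in probability. The limit is invertible because $B\succeq e^{-M}\lmin I$.
By \eqref{eq:zero} and the central limit theorem, $-\sqrt n\,\nabla\cL_n(\Ts)$
converges in distribution to $\mathcal N(0,A)$. Slutsky's theorem completes the proof.
\end{proof}

\end{document}
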